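# A Short Proof of Local Descent for an Anderson Accelerated Gradient Method With Restarting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang, Liu, and Milzarek proved that, near a strongly convex minimizer, every step of the restarted Anderson accelerated gradient method (AA-R) lowers the objective at least as much as a gradient step, up to a cubic error. Their proof passes through GMRES, the conjugate residual method, and the conjugate gradient method. We give a short, self-contained proof that works only with the AA-R iterates. It expands the difference between the two steps in two ways. The only term of unknown sign enters these expansions with opposite signs, and convexity then gives the result. As a supplement, we show that the conditioning hypothesis of the theorem can be relaxed to boundedness of the mixing coefficients.

**Key words.** Anderson acceleration, restarting, local descent

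**AMS subject classifications.** 90C30, 65K05

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient. Gradient descent for the problem $\min_x f(x)$ iterates the map

$$g(x):=x-\tfrac1L\nabla f(x),$$

whose residual is $h(x):=g(x)-x$. Anderson acceleration (AA) [1] replaces $g(x^k)$ by an affine combination of $g(x^{k-\hat m}),\dots,g(x^k)$. Its weights minimize the norm of the same combination of residuals. In the restarted method AA-R, the depth $\hat m$ runs cyclically through $0,1,\dots,m$.

The weights take no account of function values, so it is not evident that the accelerated step is as good for $f$ as the step it replaces. The main theorem of Ouyang, Liu, and Milzarek [8, Theorem 3.6] says that locally it is, in the sense that

$$f(x^{k+1})\le f(g(x^k))+\mathcal O(\|\nabla f(x^{k-\hat m})\|^3).\tag{1.1}$$

This paper gives a direct proof of that theorem.

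### 1.1. Related Work and Literature

The only earlier proof of (1.1) known to us is the one in [8], which has four stages:

1. The iterates are kept near the minimizer with the help of a residual estimate of Pollock and Rebholz [9].
2. A cycle of AA-R is identified with GMRES on a perturbed, nonsymmetric linear system, extending the linear equivalence in [12].
3. A perturbation theorem compares this GMRES run with the conjugate residual method (CR) on the quadratic model of $f$.
4. CR is transformed into the conjugate gradient method (CG), and the decisive inequality is obtained by a long computation with ten CG relations from [5].

Wei, Bao, Liu, and Yang [13, Lemma 4.4] also compare a restarted AA method with its linearization. Their estimate is an analogue of stages 2 and 3, and it does not supply stage 4. The recent analyses [2, 6] measure progress by residuals.

Several of our ingredients are known. Lemma 3.1 is the linearization argument of Toth and Kelley [11], with a coefficient bound like that of [8, Lemma 3.4]. The splitting of an AA step into a projection and a fixed-point step is standard [3, 12, 13]. We use it in the geometric form found in [6, Section 2]. The near-conjugacy in Lemma 3.3 is a nonlinear version of the conjugacy of CR residuals [10].

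The use of signs of inner products to prove monotonicity goes back to Hestenes and Stiefel [5], and was applied to CR and MINRES in [4, 7]. Those results compare successive Krylov iterates. For quadratic $f$, (1.1) instead compares one gradient step from a CR iterate with two gradient steps from its predecessor.

### 1.2. Contributions

- We prove [8, Theorem 3.6] with its original hypotheses, step size, and error term. The proof uses the normal equations of the AA subproblem, the linearization of $\nabla f$, and convexity. It needs no auxiliary Krylov sequence, no perturbation theory for least-squares solutions, and no CG identities. None of the results cited above is invoked.
- We replace the CG computation by a sign argument. The least-squares correction is, up to second order, a nonnegative combination of the earlier mixed gradients (Lemma 3.5). This gives two lower bounds on $\langle\nabla f(x^{k+1}),g(x^k)-x^{k+1}\rangle$, one of which always suffices.
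- Separately, we show that (1.1) holds whenever the mixing coefficients are bounded.

### 1.3. Organization

Section 2 states the method and the hypotheses. Section 3 contains the entire proof of the descent theorem. Section 4 treats the extension to bounded coefficients.

### 1.4. Notation

We follow the notation of [8] and refer to its results by their arXiv numbering. Fix $m\ge1$, let $\hat m=\operatorname{mod}(k,m+1)$, and set

$$X_k:=\big[x^{k-\hat m+i}-x^{k-\hat m}\big]_{i=1}^{\hat m},\qquad H_k:=\big[h(x^{k-\hat m+i})-h(x^{k-\hat m})\big]_{i=1}^{\hat m}.$$

Both matrices are $n\times\hat m$. For $\hat m=0$ they are empty, and products with them are zero. Norms are Euclidean or spectral, $\sigma_{\min}$ is the smallest singular value, and $\mathbb B_r(x)$ is an open ball.

The symbol $\mathcal O(t)$ stands for a scalar, vector, or matrix of norm at most $Ct$. Here $C$ depends only on $m$ and on the constants $L,\mu,L_H,M$ below. In particular, it does not depend on $k$ or $x^0$.

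## 2. Anderson Acceleration with Restarting

**Algorithm 2.1 (AA-R).** Given $x^0$, repeat the following for $k=0,1,\dots$. If $\hat m=0$, set $x^{k+1}=g(x^k)$. Otherwise, set

$$\alpha^k\in\operatorname*{argmin}_{\alpha\in\mathbb R^{\hat m}}\|h(x^{k-\hat m})+H_k\alpha\|,\qquad x^{k+1}=g(x^{k-\hat m})+(X_k+H_k)\alpha^k.$$

The hypotheses are those of [8].

**Assumption 2.2.** For some $x^\star$ with $\nabla f(x^\star)=0$ and some $r>0$:

- **(A.1)** $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.
- **(A.2)** $f$ is $\mu$-strongly convex on $\mathbb B_r(x^\star)$.
- **(A.3)** $\nabla^2f$ is $L_H$-Lipschitz on $\mathbb B_r(x^\star)$.
- **(A.4)** $X_k^\top X_k$ has condition number at most $M^2$ whenever $\hat m\ge1$.

## 3. Convergence and Descent Properties of AA-R

Replacing $f$ by $f(x^\star+\cdot)/L$ only translates the iterates. In all lemmas and proofs we therefore take $x^\star=0$ and $L=1$. Set $B:=\nabla^2f(0)$ and $T:=I-B$. Then

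$$B\succeq\mu I,\qquad 0\preceq T^2\preceq T\preceq(1-\mu)I.$$

On $\mathbb B_r(0)$ we have $\nabla f(x)=Bx+\mathcal O(\|x\|^2)$ and $\|\nabla f(x)\|\ge\mu\|x\|$.

Consider the first cycle, $0\le k\le m$. Write $v^j:=\nabla f(x^j)$ and $\varepsilon:=\|v^0\|$. We assume $\varepsilon>0$, since otherwise the iterates are constant. Define the *mixed point* and the *mixed gradient* by

$$\hat x^k:=x^0+X_k\alpha^k,\qquad u^k:=v^0-H_k\alpha^k=v^0+\sum_{i=1}^k\alpha_i^k(v^i-v^0).$$

The AA-R step then reads

$$x^{k+1}=\hat x^k-u^k.\tag{3.1}$$

By the choice of $\alpha^k$, the vector $u^k$ is the point of least norm in the affine hull $\mathcal A_k$ of $v^0,\dots,v^k$. Hence

$$H_k^\top u^k=0,\qquad \langle u^k,p\rangle=\|u^k\|^2\le\|p\|^2\quad\text{for all }p\in\mathcal A_k.\tag{3.2}$$

Note that $\mathcal A_k$ contains $u^j$ and $v^j$ for all $j\le k$. Finally, the first column of $X_k$ is $-v^0$, so (A.4) gives

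$$\sigma_{\min}(X_k)\ge\|X_k\|/M\ge\varepsilon/M\qquad(1\le k\le m).\tag{3.3}$$

### 3.1. Local Convergence of AA-R

**Lemma 3.1.** *Assume (A.1)–(A.4). There is $\delta\in(0,1]$ such that the following holds for $x^0\in U:=\{x\in\mathbb B_r(0):\|\nabla f(x)\|<\delta\}$ and $0\le k\le m$. We have $\alpha^k=\mathcal O(1)$, the points $x^k,\hat x^k$ are $\mathcal O(\varepsilon)$, and*

$$v^k=Bx^k+\mathcal O(\varepsilon^2),\qquad H_k=-BX_k+\mathcal O(\varepsilon^2),\qquad u^k=B\hat x^k+\mathcal O(\varepsilon^2),\tag{3.4}$$

$$v^{k+1}=Tu^k+\mathcal O(\varepsilon^2).\tag{3.5}$$

*Moreover, $g(x^k)\in\mathbb B_r(0)$, $x^{k+1}\in U$, and $\|v^{k+1}\|\le(1-\mu/2)\varepsilon$.*

*Proof.* We use induction on $k$, decreasing $\delta$ finitely many times. Suppose that $x^0,\dots,x^k$ lie in $U$ and are $\mathcal O(\varepsilon)$. This holds for $k=0$ because $\|x^0\|\le\varepsilon/\mu$.

Linearizing $\nabla f$ gives the first two relations in (3.4). If $k\ge1$, then (3.3) yields, for small $\delta$,

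$$\sigma_{\min}(H_k)\ge\mu\varepsilon/M-\mathcal O(\varepsilon^2)\ge\mu\varepsilon/(2M).$$

Since $\|H_k\alpha^k\|=\|v^0-u^k\|\le2\varepsilon$, we get $\|\alpha^k\|\le4M/\mu$. This gives $\hat x^k=\mathcal O(\varepsilon)$ and the third relation in (3.4).

The points $x^{k+1}=\hat x^k-u^k$ and $g(x^k)=x^k-v^k$ are $\mathcal O(\varepsilon)$, so they lie in $\mathbb B_r(0)$ for small $\delta$. Therefore

$$v^{k+1}=B\hat x^k-Bu^k+\mathcal O(\varepsilon^2)=Tu^k+\mathcal O(\varepsilon^2).$$

For small $\delta$ this implies $\|v^{k+1}\|\le(1-\mu)\varepsilon+\mathcal O(\varepsilon^2)\le(1-\mu/2)\varepsilon$, and so $x^{k+1}\in U$. ∎

In particular, $x^{m+1}\in U$. Every cycle thus starts in $U$, and estimates for the first cycle hold for all cycles with the same constants. We also record that all $u^j$ and $v^j$ in the cycle have norm at most $\varepsilon$.

### 3.2. Local Descent of AA-R

**Theorem 3.2** ([8, Theorem 3.6]). *Let $\{x^k\}_k$ be generated by Algorithm 2.1, and assume (A.1)–(A.4). There is a neighborhood $U$ of $x^\star$ such that $x^0\in U$ implies*

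$$f(x^{k+1})\le f(g(x^k))+\mathcal O(\|\nabla f(x^{k-\hat m})\|^3)\qquad\text{for all }k\ge0.$$

By convexity, it is enough to show that $\langle v^{k+1},g(x^k)-x^{k+1}\rangle\ge-\mathcal O(\varepsilon^3)$. Subsection 3.3 determines the signs of the inner products of $v^{k+1}$ with all earlier gradients and mixed gradients except $v^k$. Subsection 3.4 determines the signs of the coefficients needed to expand $g(x^k)-x^{k+1}$ in these vectors. For the rest of this section, (A.1)–(A.4) hold and $x^0$ lies in the set $U$ of Lemma 3.1.

### 3.3. Connecting Gradients and Mixed Gradients

**Lemma 3.3.** *Let $1\le k\le m$ and $\mathcal V_k:=\operatorname{range}X_k$.*

*(i) For $j<k$, we have $u^j,v^j\in\mathcal V_k$ and $\|u^j\|\ge\varepsilon/M$.*

*(ii) If $w\in\mathcal V_k$ and $w=\mathcal O(\varepsilon)$, then $w=\sum_{j<k}c_ju^j$ with $c_j=\mathcal O(1)$, and $\langle u^k,Bw\rangle=\mathcal O(\varepsilon^3)$.*

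*Proof.* By (3.1), $-u^j=(x^{j+1}-x^0)-X_j\alpha^j$. Thus

$$[u^0,\dots,u^{k-1}]=-X_kR,\tag{3.6}$$

where $R$ is upper triangular with unit diagonal and $\mathcal O(1)$ entries. By Cramer's rule, $R^{-1}=\mathcal O(1)$.

The columns of $R$ have norm at least one, so (3.3) gives $\|u^j\|\ge\varepsilon/M$. The vectors $u^0,\dots,u^{k-1}$ form a basis of $\mathcal V_k$ and lie in $\operatorname{span}\{v^0,\dots,v^{k-1}\}$. By dimension, this span equals $\mathcal V_k$. This proves (i).

For (ii), write $w=X_k\beta$, where $\beta=\mathcal O(1)$ by (3.3). The $c_j$ are the entries of $-R^{-1}\beta$. Moreover, $Bw=-H_k\beta+\mathcal O(\varepsilon^2)$ by (3.4), and $H_k^\top u^k=0$. ∎

**Lemma 3.4.** *For $0\le k\le m$ and $p\in\{u^0,\dots,u^k\}\cup\{v^0,\dots,v^{k-1}\}$,*

$$\langle v^{k+1},p\rangle\ge\|v^{k+1}\|^2-\mathcal O(\varepsilon^3).$$

*Proof.* By (3.5), we may replace $v^{k+1}$ by $Tu^k$ on both sides. For $p=u^k$, the claim follows from $T\succeq T^2$. Every other $p$ lies in $\mathcal A_k\cap\mathcal V_k$, so (3.2) and Lemma 3.3 give

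$$\langle Tu^k,p\rangle=\langle u^k,p\rangle-\langle u^k,Bp\rangle=\|u^k\|^2+\mathcal O(\varepsilon^3)\ge\|Tu^k\|^2-\mathcal O(\varepsilon^3).\qquad∎$$

### 3.4. Positivity of the Least-Squares Correction

**Lemma 3.5.** *For $1\le k\le m$, there are $c_j\ge0$ with $c_j=\mathcal O(1)$ such that*

$$x^k-\hat x^k=\sum_{j<k}c_ju^j+\mathcal O(\varepsilon^2).$$

*Proof.* The vector $z:=x^k-\hat x^k$ lies in $\mathcal V_k$ and is $\mathcal O(\varepsilon)$. By Lemma 3.3, $z=\sum_{j<k}c_ju^j$ with $c_j=\mathcal O(1)$. The same lemma at index $\max\{i,j\}$, together with the symmetry of $B$, gives $\langle u^i,Bu^j\rangle=\mathcal O(\varepsilon^3)$ for $i\ne j$.

By (3.4), $Bz=v^k-u^k+\mathcal O(\varepsilon^2)$. Taking the inner product with $u^j$ and using (3.2), we obtain

$$\begin{aligned}c_j\langle u^j,Bu^j\rangle&=\langle v^k,u^j\rangle-\|u^k\|^2+\mathcal O(\varepsilon^3)\\&\ge\|v^k\|^2-\|u^k\|^2-\mathcal O(\varepsilon^3)\ \ge\ -\mathcal O(\varepsilon^3).\end{aligned}\tag{3.7}$$

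The first inequality is Lemma 3.4 at index $k-1$, and the second follows from (3.2). Since $\langle u^j,Bu^j\rangle\ge\mu\varepsilon^2/M^2$, we conclude that $c_j\ge-\mathcal O(\varepsilon)$. Replacing the negative $c_j$ by zero changes the sum by $\mathcal O(\varepsilon^2)$. ∎

### 3.5. Proof of Theorem 3.2

By Lemma 3.1, it suffices to treat the first cycle. For $k=0$ we have $x^1=g(x^0)$, so let $1\le k\le m$. Put $z:=x^k-\hat x^k$ and $d:=g(x^k)-x^{k+1}$. By (3.1) and (3.4),

$$d=z+u^k-v^k=Tz+\mathcal O(\varepsilon^2).$$

Insert Lemma 3.5 into both expressions, and use (3.5) in the second:

$$d=\sum_{j<k}c_ju^j+u^k-v^k+\mathcal O(\varepsilon^2),\qquad d=\sum_{j<k}c_jv^{j+1}+\mathcal O(\varepsilon^2).\tag{3.8}$$

Take the inner product of each expansion with $v^{k+1}$. Since $c_j\ge0$, Lemma 3.4 shows that every term other than the multiple of $v^k$ contributes at least $-\mathcal O(\varepsilon^3)$. With $\tau:=\langle v^{k+1},v^k\rangle$, this leaves

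$$\langle v^{k+1},d\rangle\ge\max\{-\tau,\ c_{k-1}\tau\}-\mathcal O(\varepsilon^3).\tag{3.9}$$

The maximum is nonnegative whatever the sign of $\tau$. Both $x^{k+1}$ and $g(x^k)$ lie in $\mathbb B_r(0)$, where $f$ is convex. Hence

$$f(g(x^k))\ge f(x^{k+1})+\langle v^{k+1},d\rangle\ge f(x^{k+1})-\mathcal O(\varepsilon^3).\qquad∎$$

**Remark 3.6.** Using strong convexity in the last line improves the theorem: the term $\frac\mu2\|g(x^k)-x^{k+1}\|^2$ can be subtracted from the right-hand side of (1.1).

## 4. Descent Under Bounded Mixing Coefficients

By Lemma 3.1, (A.4) locally implies the coefficient bound commonly assumed in the analysis of AA [11]. This weaker condition, which allows $X_k$ to be rank deficient, is already enough.

**Theorem 4.1.** *Theorem 3.2 remains true if (A.4) is replaced by the condition that $\|\alpha^k\|\le M$ whenever $\hat m\ge1$.*

*Proof.* Lemma 3.1 used (A.4) only to bound $\alpha^k$, so it still holds. Fix $1\le k\le m$ and put $\eta:=\varepsilon^3/\|u^k\|^2\in(0,\infty]$. We distinguish two cases according to a constant $\eta_0>0$ chosen below.

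**Case 1: $\eta\ge\eta_0$.** By (3.5), $\|v^{k+1}\|^2=\mathcal O(\varepsilon^3)$. Strong convexity gives $f(g(x^k))\ge f(x^{k+1})-\|v^{k+1}\|^2/(2\mu)$, which proves the claim.

**Case 2: $\eta<\eta_0$.** The factorization (3.6), with $R,R^{-1}=\mathcal O(1)$, does not require (A.4). Together with (3.2) and (3.4), it gives $\langle u^i,Bu^j\rangle=\mathcal O(\varepsilon^3)$ for $i\ne j$. Hence Lemma 3.4 holds at every index when $p$ is a mixed gradient.

For $1\le l\le k$, let $e_l$ be the last unit vector of $\mathbb R^l$. By (3.6),

$$x^l-\hat x^l=X_l(e_l-\alpha^l)=\sum_{j<l}c_j^lu^j,\qquad c_j^l=\mathcal O(1),\qquad c_{l-1}^l=\alpha_l^l-1.$$

The computation (3.7) applies to these coefficients and shows that

$$\max\{-c_j^l,0\}\,\|u^j\|^2=\mathcal O(\varepsilon^3).\tag{4.1}$$

Since $\|u^j\|\ge\|u^k\|$, we get $\alpha_l^l\ge1-\mathcal O(\eta)$, with a constant independent of $\eta_0$. Choose $\eta_0$ so that this forces $\alpha_l^l\ge1/2$.

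We can then solve $u^l=v^0+\sum_{i=1}^l\alpha_i^l(v^i-v^0)$ successively for $v^l$. This expresses $v^l$ as a combination of $u^0,\dots,u^l$ with $\mathcal O(1)$ coefficients. Thus $\langle u^k,Bv^l\rangle=\mathcal O(\varepsilon^3)$ for $l<k$, and Lemma 3.4 holds in full at index $k$.

Finally, (3.8) holds with the coefficients $c_j=c_j^k$, some of which may be negative. By (3.5) and $\|u^k\|\le\|u^j\|$, both $\langle v^{k+1},u^j\rangle$ and $\langle v^{k+1},v^{j+1}\rangle$ are $\mathcal O(\|u^j\|^2+\varepsilon^3)$. By (4.1), the terms with $c_j<0$ therefore contribute only $\mathcal O(\varepsilon^3)$ to $\langle v^{k+1},d\rangle$. So (3.9) holds with $\max\{c_{k-1},0\}$ in place of $c_{k-1}$, and convexity finishes the proof as before. ∎

## 5. Conclusion

The local descent property of AA-R follows from two sign conditions, each valid up to higher-order terms. The new gradient has a nonnegative inner product with the mixed gradients and with all earlier gradients of the cycle except possibly the last. The least-squares correction lies in the cone spanned by the earlier mixed gradients. Both facts come from the normal equations and the bound $0\preceq T\preceq I$, so no comparison with GMRES, CR, or CG is needed.
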